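# An Interior-Point Trust-Region Algorithm for Nonconvex Quadratic Programming over Symmetric Cones without Nondegeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a nonconvex quadratic function over a bounded, strictly feasible intersection of an affine subspace with a symmetric cone of dimension $N$. Lu and Yuan asserted that every limit point of their interior-point trust-region algorithm satisfies the first-order condition and has no negative curvature along its face. A three-variable example shows that the second assertion is false in general. We give a new algorithm for which both assertions hold without nondegeneracy or strict complementarity, and whose iterates satisfy a curvature bound along all nearby faces. Given a well-centered starting point and an upper bound $D$ on the range of the objective, it reaches complementarity gap $\epsilon D$ in $O(N^3/\epsilon)$ operations. This improves the earlier bounds by a factor of the rank of the cone. With fast matrix multiplication the cost is $O(N^{2.55}/\epsilon)$. Operations are counted in exact real arithmetic, with spectral decompositions charged at their usual cubic cost.

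**Key words.** interior-point algorithm, trust region, symmetric cone, second-order condition, complexity

**AMS subject classifications.** 90C26, 90C51, 90C60

## 1. Introduction

Computing a Karush–Kuhn–Tucker (KKT) point of a nonconvex quadratic program to exponentially small accuracy is CLS-complete (Fearnley et al. [6]), so one looks for methods that are polynomial in the inverse accuracy $1/\epsilon$. For the orthant in $R^n$, Ye [19] gave a potential-reduction method that solves $O((n/\epsilon)\log(1/\epsilon)+n\log n)$ trust-region subproblems. Haeser, Liu, and Ye [11] obtained the rate $O(1/\epsilon)$ for componentwise complementarity, which amounts to $O(n/\epsilon)$ subproblems for the total gap. Faybusovich and Lu [5] carried Ye's method over to symmetric cones, where the rank $r$ takes the place of $n$. With one dense factorization per step, these analyses give at best $O(rN^3/\epsilon)$ operations in dimension $N$. For general smooth objectives and general cones, see the $O(\epsilon^{-3/2})$ iteration bounds of Dvurechensky and Staudigl [3] and He and Lu [12].

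The second-order tests in these methods are made at interior points, in the metric of the barrier. What the tests imply at a limit point on the boundary is a separate question. Lu and Yuan [16, Theorem 4.2] state that, for every symmetric cone, each limit point of their algorithm is a KKT point at which the Hessian is positive semidefinite along the minimal face of the feasible set. Later work on nonpolyhedral cones uses a rank hypothesis; see Arahata, Okuno, and Takeda [1] and Fukuda, Haeser, and Mito [7]. Under that hypothesis these authors obtain a stronger condition, which includes the curvature of the cone. Gould and Toint [9] showed that barrier methods can miss the second-order condition on the full critical cone, already for bound constraints.

This paper makes three contributions, all for a quadratic objective on a bounded, strictly feasible set.

First, we show that even the condition along the face can fail in the limit. In our example, nondegenerate local minimizers of the barrier function converge to the midpoint of an edge on which the objective is strictly concave. An admissible run of the Lu–Yuan algorithm converges to the same point. Thus [16, Theorem 4.2] is false as stated, and the approximate second-order conditions of [3, 12] do not imply the condition along the face in the limit. The complexity theorems of [3, 12] are not affected.

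Second, we give an algorithm whose limit points satisfy both conditions of Lu and Yuan for every symmetric cone, with no rank or strict complementarity hypothesis. It tests curvature at a geometric sequence of points between the iterate and a fixed interior point. Each iterate then satisfies a curvature bound along every face, with an error proportional to the larger of the tolerance and the distance to the point considered. We know of no earlier valid limit theorem of this generality for a method with polynomial-time steps.

Third, the algorithm removes the factor $r$ from the operation count. From a well-centered start, and in the real-arithmetic model of section 2, it needs $O(N^3/\epsilon)$ operations, or $O(N^{2.55}/\epsilon)$ with fast matrix multiplication. Here $\epsilon$ is relative to a known bound on the range of the objective. Measuring it against the true range adds only a term that is independent of $\epsilon$ and polylogarithmic in the overestimate. For comparison, even with the recently announced multiplication exponent $9/4$ [17], the $r/\epsilon$ factorizations of the earlier methods cost about $N^{3.25}/\epsilon$ for the orthant and $N^{2.75}/\epsilon$ for the semidefinite cone. We claim no saving for cones of bounded rank.

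Several ingredients are borrowed. An approximate scaling point with low-rank corrections goes back to Karmarkar [14], and was used for convex semidefinite programming by Jiang et al. [13]. Keeping an artificially positive definite matrix in order to expose negative curvature is the idea of inertia-controlling methods (Gill et al. [8]). The delayed inverse updates of section 5 follow Sankowski [18].

Section 2 collects the facts on symmetric cones that we need. Section 3 states the optimality conditions and the counterexample. Section 4 presents the algorithm and the main theorems, section 5 the faster implementation, and section 6 some remarks. The counterexample is verified in the appendix.

## 2. Symmetric cone and a weighted barrier

A symmetric cone $K$ is the cone of squares of a Euclidean Jordan algebra $E=\bigoplus_j E_j$ with identity $e$. Each block $E_j$ is simple, with dimension $N_j$ and rank $r_j$. Put $N=\sum N_j$, $r=\sum r_j$, and $\nu_j=N_j/r_j\ge1$. We write $K^\circ$ for the interior of $K$, and $u\preceq v$ if $v-u\in K$. We use the inner product and barrier

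$$\langle u,v\rangle=\sum_j\nu_j\,\mathrm{tr}(u_j\circ v_j),\qquad F(x)=-\sum_j\nu_j\ln\det x_j. \tag{2.1}$$

The cone is self-dual for this inner product. Up to an additive constant, $F$ is the logarithm of the characteristic function of $K$ (see Güler [10]). Its derivatives are $F'(x)=-x^{-1}$ and $F''(x)=P(x)^{-1}$, where $P$ is the quadratic representation. For $h\in E$, the operator $\langle h,\cdot\rangle h$ is written $hh^T$.

The following facts are in Faraut and Korányi [4, Chapters II–IV].

**Lemma 2.1.**

(a) *Every $u\in E$ has a spectral decomposition $u=\sum_{i=1}^r\lambda_ie_i$, where the $e_i$ are orthogonal primitive idempotents with sum $e$. Each $e_i$ lies in one block $E_{j(i)}$, and $\langle e_i,e_i\rangle=\nu_{j(i)}$. We have $u\in K$ exactly when all $\lambda_i\ge0$, and $u\in K^\circ$ exactly when all $\lambda_i>0$.*

(b) *The $e_i$ determine an orthogonal decomposition $E=\bigoplus_{i\le l}E_{il}$, and $P(u)$ acts on $E_{il}$ as multiplication by $\lambda_i\lambda_l$. Here $E_{ii}=Re_i$. For $i\ne l$, the space $E_{il}=E_{li}$ is zero if $j(i)\neq j(l)$, and otherwise has a dimension $\kappa_j\ge1$ that depends only on the block.*

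(c) *For $w\in K^\circ$, the operator $P(w)$ is self-adjoint and maps $K$ and each $E_j$ onto itself. It satisfies $P(w)^{-1}=P(w^{-1})$, $P(w^{1/2})^2=P(w)$, $P(w^{1/2})e=w$, and $P(P(w)u)=P(w)P(u)P(w)$. In each block, $\det(P(w)u)=(\det w)^2\det u$.*

By (b), $N_j=r_j+\kappa_jr_j(r_j-1)/2$. Hence, for $j=j(i)$,

$$\dim\bigoplus_l E_{il}=1+\kappa_j(r_j-1)=2\nu_j-1,\qquad N_j=r_j\nu_j\le2\nu_j^2. \tag{2.2}$$

For $w\in K^\circ$, let $\lambda_i(x;w)$ denote the eigenvalues of $P(w^{-1/2})x$. In block $j$ they are the roots of $\det(\lambda w_j-x_j)=0$. They are therefore unchanged when the same operator $P(v)$, $v\in K^\circ$, is applied to $x$ and $w$. Moreover, $\alpha w\preceq x\preceq\beta w$ holds exactly when they all lie in $[\alpha,\beta]$. For $x\in K^\circ$,

$$F(x)-F(w)=-\sum_i\nu_{j(i)}\ln\lambda_i(x;w),\qquad \sum_i\nu_{j(i)}=N. \tag{2.3}$$

We also use the quadratic form $|d|_w^2=\sum_i\lambda_i(d;w)^2$, which is the Hessian form of the unweighted barrier.

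The next lemma describes the basic operation of our algorithm. We call it a *pivot* of *weight* $\nu_j$.

**Lemma 2.2.** *Let $x,w\in K^\circ$ and $u=P(w^{-1/2})x=\sum_l\lambda_le_l$. Fix $i$ with $\lambda_i\ne1$, let $j=j(i)$, and set*

$$v=e+(\lambda_i-1)e_i,\qquad w^+=P(w^{1/2})v.$$

*Then the numbers $\lambda_l(x;w^+)$ are the $\lambda_l$ with $\lambda_i$ replaced by $1$. Furthermore,*

$$2P(w^+)^{-1}-2P(w)^{-1}=\pm\sum_{l=1}^{2\nu_j-1}h_lh_l^T \tag{2.4}$$

*for some $h_l\in E_j$, with sign $+$ if $\lambda_i<1$ and $-$ if $\lambda_i>1$.*

*Proof.* We have $\lambda_l(x;w^+)=\lambda_l(u;v)$. Since $u$ and $v$ are combinations of the same idempotents, the first claim follows. By Lemma 2.1(c),

$$P(w^+)^{-1}-P(w)^{-1}=P(w^{-1/2})\,(P(v)^{-1}-I)\,P(w^{-1/2}).$$

The middle factor equals $\lambda_i^{-2}-1$ on $E_{ii}$, equals $\lambda_i^{-1}-1$ on $E_{il}$ for $l\ne i$, and vanishes on the other spaces. Take orthonormal bases of the spaces $E_{il}$, scale them accordingly, and apply $P(w^{-1/2})$. By (2.2) this gives (2.4). ∎

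**Cost model.** We count exact real arithmetic operations, comparisons, and square roots. The cone is given as a product of simple cones in standard coordinates. A Jordan product or spectral decomposition in $E_j$ is charged $O(N_j^{3/2})$ operations. For matrix cones this is the customary $O(r_j^3)$; for the orthant and second-order cones there are closed formulas. The bases used in Lemma 2.2 are explicit: they come from the eigenvectors in a matrix algebra and from a Householder reflection for a second-order cone, while the exceptional algebra has fixed dimension. Thus each $h_l$ costs $O(N_j^{3/2})$.

## 3. Optimality conditions

The problem is

$$\min\ q(x)=\tfrac12\langle x,Qx\rangle+\langle c,x\rangle\quad\text{subject to}\quad Ax=b,\ x\in K, \tag{3.1}$$

where $Q$ is self-adjoint and $A$ has full row rank. Throughout, the feasible set $\mathcal F$ is bounded and $\mathcal F^\circ=\mathcal F\cap K^\circ$ is nonempty. We put $\Delta=\max_{\mathcal F}q-\min_{\mathcal F}q$ and exclude the trivial case $\Delta=0$.

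**Definition 3.1.** A point $x^*\in\mathcal F$ satisfies the *first-order condition* if there is $s\in K$ with $Qx^*+c-s\in R(A^*)$ and $\langle x^*,s\rangle=0$. It satisfies the *second-order condition* if

$$\langle d,Qd\rangle\ge0\quad\text{whenever } x^*+d\in\mathcal F\text{ and }x^*-d\in\mathcal F. \tag{3.2}$$

The multiples of the vectors $d$ in (3.2) form the direction space of the face that has $x^*$ in its relative interior. So these are exactly the necessary conditions of [16, Theorems 3.1 and 3.2]. Neither depends on the choice of inner product made in (2.1).

**Example 3.1.** Let $K=S^{2\times2}_+\times S^{2\times2}_+\times R^2_+$, and consider the following instance of (3.1), parametrized by $(a,y,z)\in R^3$:

$$\min\ z-y^2+z^2-\frac{a^2}{16}\quad\text{subject to}\quad \begin{pmatrix}1+a&y\\y&z\end{pmatrix}\succeq0,\ \begin{pmatrix}1-a&y\\y&z\end{pmatrix}\succeq0,\ z\ge0,\ 1-z\ge0.$$

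The feasible set is bounded and strictly feasible. It contains the edge $\{(a,0,0):|a|\le1\}$, on which $q=-a^2/16$. Hence the origin violates (3.2). Let $F_0$ denote the standard, unweighted, logarithmic barrier.

**Theorem 3.1.** *In Example 3.1 the following hold.*

(a) *For all large $\eta$, the function $\eta q+F_0$ has a local minimizer with positive definite Hessian, and these minimizers converge to the origin as $\eta\to\infty$.*

(b) *For an admissible choice of parameters, starting point, and steps, the iterates of [16, Algorithm 4.1] converge to the origin.*

The proof is in the appendix. The gap in [16] is in the last step of the proof of its Theorem 4.2. That step passes to the limit in the null space of $AF_0''(x)^{-1/2}$, whose dimension can jump at the boundary. For the orthant the conclusion survives, because a vector $d$ as in (3.2) has bounded local norm near $x^*$. Part (a) shows that, in general, tightening the stopping tolerances cannot repair the argument.

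## 4. Interior-point trust-region algorithm

The merit function is $f_\eta=\eta q+F$, which is bounded below on $\mathcal F^\circ$. Besides the iterate $x$, the inner iteration keeps a scaling point $w\in K^\circ$, which need not satisfy $Aw=b$. The model and the trust region are

$$\Phi(x,w)=\eta q(x)+F(w)-\langle w^{-1},x-w\rangle+\langle x-w,P(w)^{-1}(x-w)\rangle,$$

$$T(w)=\{x:\ Ax=b,\ \tfrac34w\preceq x\preceq\tfrac54w\}\subset\mathcal F^\circ.$$

The model is quadratic in $x$, with gradient and Hessian

$$\nabla\Phi(x,w)=\eta(Qx+c)-3w^{-1}+2P(w)^{-1}x,\qquad H_w=\eta Q+2P(w)^{-1}. \tag{4.1}$$

**Lemma 4.1.** *For $x\in T(w)$ we have $\Phi(x,w)\ge f_\eta(x)$, with equality if $w=x$. A pivot of weight $\nu_j$ on an eigenvalue equal to $3/4$ or $5/4$ keeps $x$ in the trust region and lowers $\Phi$ by at least $\nu_j/50$.*

*Proof.* By (2.3) and Lemma 2.1,

$$\Phi(x,w)=f_\eta(x)+\sum_i\nu_{j(i)}\psi(\lambda_i(x;w)),\qquad\psi(\lambda)=\ln\lambda-(\lambda-1)+(\lambda-1)^2.$$

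Since $\psi(1)=0$ and $\psi'(\lambda)=(\lambda-1)(2\lambda-1)/\lambda$, the function $\psi$ is nonnegative on $[3/4,5/4]$. Also $\psi(3/4)>0.024$ and $\psi(5/4)>0.035$. Now apply Lemma 2.2. ∎

Thus a pivot lowers the model in proportion to the rank of the change in $H_w$. This is the reason for the weights in (2.1).

Because $H_w$ may be indefinite, we keep a stack $\mathcal L$ of vectors such that

$$B=H_w+\sum_{h\in\mathcal L}hh^T\quad\text{is positive definite on }\ker A. \tag{4.2}$$

Let the columns of $Z$ be a basis of $\ker A$. We store $G=Z(Z^TBZ)^{-1}Z^T$. When $B$ is replaced by $B\pm hh^T$, the Sherman–Morrison formula gives the *update*

$$G\leftarrow G\mp\frac{(Gh)(Gh)^T}{1\pm\langle h,Gh\rangle}. \tag{4.3}$$

**Algorithm 4.1** (inner iteration). The input is $\eta>0$ and $x\in\mathcal F^\circ$.

*Step 0* **Initialization.** Set $w=x$ and $M=1+\|H_w\|_{\rm Frob}$. Let $\mathcal L$ consist of $\sqrt M$ times the vectors of an orthonormal basis of $E$, so that $B=H_w+MI$. Compute $G$.

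*Step 1* **Direction.**

- Suppose $\mathcal L$ is empty. Set $\hat x=x-G\nabla\Phi(x,w)$. If $\hat x\in T(w)$, return $\hat x$ and $w$. Otherwise set $d=\hat x-x$.
- Suppose $\mathcal L$ has top vector $h$. If $\langle h,Gh\rangle<1$, remove $h$ from $\mathcal L$, subtract $hh^T$ from $B$ by (4.3), and repeat Step 1. Otherwise set $d=\pm Gh$, with the sign chosen so that $\langle\nabla\Phi(x,w),d\rangle\le0$.

*Step 2* **Move.** Replace $x$ by $x+\tau d$, where $\tau$ is the largest number with $x+\tau d\in T(w)$.

*Step 3* **Pivots.** While some $\lambda_i(x;w)$ equals $3/4$ or $5/4$, pivot on it. For $3/4$, add the terms $h_lh_l^T$ of (2.4) to $B$ by (4.3). For $5/4$, push the vectors $h_l$ onto $\mathcal L$ and leave $B$ unchanged. Then go to Step 1.

**Lemma 4.2.** *Algorithm 4.1 terminates. If $x'$ is its input and $W$ is the total weight of its pivots, then*

$$f_\eta(\hat x)\le f_\eta(x')-W/50,$$

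*and it uses $O(N^2(N+W))$ operations.*

*Proof.* We first check (4.2). It holds after Step 0 and is preserved by Step 3. In Step 1 put $\gamma=\langle h,Gh\rangle=\langle Gh,BGh\rangle$. For $p\in\ker A$ we have $\langle h,p\rangle=\langle Gh,Bp\rangle$, so $\langle h,p\rangle^2\le\gamma\langle p,Bp\rangle$ by the Cauchy–Schwarz inequality. Hence $B-hh^T$ is positive definite on $\ker A$ when $\gamma<1$.

Next, no move increases $\Phi$. If $\mathcal L$ is empty, then $B=H_w$, and $\hat x$ minimizes the strictly convex function $\Phi(\cdot,w)$ on $\{Ax=b\}$. The move stops between $x$ and $\hat x$. If $\mathcal L$ is not empty and $\gamma\ge1$, then $d=\pm Gh$ is a nonzero vector of $\ker A$ with

$$\langle d,H_wd\rangle\le\langle d,Bd\rangle-\langle h,d\rangle^2=\gamma-\gamma^2\le0.$$

By the choice of sign, $\Phi$ is nonincreasing along $d$.

The set $T(w)$ is compact, so each move is finite and is followed by at least one pivot. By Lemma 4.1, $\Phi$ starts at $f_\eta(x')$, never falls below $f_\eta$ at the current point, and drops by at least $\nu_j/50\ge1/50$ at each pivot. So there are finitely many pivots. Each repetition of Step 1 shortens the stack. This proves termination and the stated inequality.

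Step 0 costs $O(N^3)$. At most $N+2W$ vectors $h$ are created, each causes at most one update, and there are at most $W$ moves. An update or a pass through Step 1 costs $O(N^2)$. At the start of Step 2, both $x-\frac34w$ and $\frac54w-x$ lie in $K^\circ$. So $\tau$ is read off from the numbers $\lambda_i(d;x-\frac34w)$ and $\lambda_i(d;\frac54w-x)$ in $O(N^{3/2})$ operations. Apart from its updates, a pivot costs $O(\nu_jN^{3/2})$. Summing gives the bound. ∎

**Lemma 4.3.** *Let $\hat x,w$ be the output of Algorithm 4.1, and set*

$$s=\eta^{-1}\big(3w^{-1}-2P(w)^{-1}\hat x\big). \tag{4.4}$$

*Then $s\in K^\circ$, $Q\hat x+c-s\in R(A^*)$, and $\langle\hat x,s\rangle\le9N/(8\eta)$. Moreover, $\eta Q+\frac{25}8F''(\hat x)$ is positive definite on $\ker A$.*

*Proof.* By (4.1), $\eta(Q\hat x+c-s)=\nabla\Phi(\hat x,w)$, which is orthogonal to $\ker A$. Let $u=P(w^{-1/2})\hat x$, with eigenvalues $\lambda_i\in[3/4,5/4]$. Then $\eta s=P(w^{-1/2})(3e-2u)\in K^\circ$, and

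$$\eta\langle\hat x,s\rangle=\sum_i\nu_{j(i)}\lambda_i(3-2\lambda_i)\le\tfrac98N.$$

In the order of self-adjoint operators, $P(\hat x)=P(w^{1/2})P(u)P(w^{1/2})\le\frac{25}{16}P(w)$. Therefore $2P(w)^{-1}\le\frac{25}8F''(\hat x)$. Finally, $H_w=B$ is positive definite on $\ker A$ because the stack is empty. ∎

Theorem 3.1 warns that information of this kind does not control a limit point. The outer iteration therefore also tests curvature at points farther from the boundary.

**Algorithm 4.2** (outer iteration).

*Step 0* **Initialization.** A point $\bar x\in\mathcal F^\circ$ and a number $D\ge\Delta$ are given. Set $x=\bar x$ and $k=0$.

*Step 1* **Inner iteration.** Run Algorithm 4.1 from $x$ with $\eta=\eta_k:=2^kN/D$. Let $x$ be its output, and let $s$ be given by (4.4).

*Step 2* **Curvature tests.** For $i=k,k-1,\dots,1$, in this order, put $t=2^{-i}$ and $z=(1-t)x+t\bar x$. Test whether

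$$\langle d,Qd\rangle+64\,tD\,|d|_z^2>0\quad\text{for all nonzero }d\in\ker A. \tag{4.5}$$

At the first failure go to Step 3. If there is none, go to Step 4.

*Step 3* **Escape.** Take $d$ violating (4.5), scaled so that $|d|_z=1/2$ and $\langle Qz+c,d\rangle\le0$. Set $x=z+d$ and go to Step 1.

*Step 4* **Parameter update.** Set $x_k=x$ and $s_k=s$, increase $k$ by $1$, and go to Step 1.

A test costs $O(N^3)$: an attempted Cholesky factorization of the form in the basis $Z$ either succeeds or yields a violating $d$.

**Lemma 4.4.** *An escape at index $i$ gives a point of $\mathcal F^\circ$ and lowers $f_{\eta_k}$ by at least $2^{k-i+1}N$.*

*Proof.* The quadratic $p(t)=q(x+t(\bar x-x))$ satisfies $p'(0)=4p(\frac12)-3p(0)-p(1)\le4\Delta$. Hence

$$q(z)-q(x)=t\big[(1-t)p'(0)+t(p(1)-p(0))\big]\le4tD.$$

Since $\langle d,Qd\rangle\le-16tD$, we get $q(z+d)\le q(z)-8tD\le q(x)-4tD$.

From $|d|_z=1/2$ and $t\le1/2$ we have $z+d\succeq z/2\succeq x/4$. So $z+d\in\mathcal F^\circ$, and (2.3) gives $F(z+d)\le F(x)+N\ln4$. As $\eta_ktD=2^{k-i}N$, the decrease of $f_{\eta_k}$ is at least $(4\cdot2^{k-i}-\ln4)N\ge2^{k-i+1}N$. ∎

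To state the main result, define

$$\Gamma=F(\bar x)-\min_{\mathcal F^\circ}F,\qquad\rho(v)=\max_i|\lambda_i(v;\bar x)|.$$

The function $\rho$ is a norm on $E$. We call $\bar x$ *well centered* if $\Gamma=O(N)$. For the orthant this is weaker than the starting condition $\Gamma=O(1)$ used in [11].

**Theorem 4.1.** *Let $K$ be any symmetric cone, $\mathcal F$ bounded, $\bar x\in\mathcal F^\circ$, and $D\ge\Delta$. For every $k\ge0$, Algorithm 4.2 produces $x_k\in\mathcal F^\circ$ and $s_k\in K^\circ$ with the following properties.*

(a) *$Qx_k+c-s_k\in R(A^*)$ and $\langle x_k,s_k\rangle\le\frac98\,2^{-k}D$.*

(b) *$Q+\frac{25}{8N}2^{-k}D\,F''(x_k)$ is positive definite on $\ker A$.*

(c) *For all $y,d\in E$ with $y+d\in\mathcal F$ and $y-d\in\mathcal F$,*

$$\langle d,Qd\rangle\ge-512\,rD\max\{\rho(x_k-y),\,2^{-k}\}.$$

(d) *In the cost model of section 2, the total number of operations up to the output of $x_k$ is*

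$$O\Big(N^3\Big(2^k\frac\Delta D+\frac\Gamma N+(k+1)^2\Big)\Big).$$

*Proof.* We begin with (d), which also shows that every $x_k$ is reached. Consider the nonnegative quantity

$$\Theta=\eta\Big(q(x)-\min_{\mathcal F}q\Big)+F(x)-\min_{\mathcal F^\circ}F.$$

Initially $\Theta\le\eta_0\Delta+\Gamma$. Passing from $\eta_{l-1}$ to $\eta_l$ adds at most $\eta_{l-1}\Delta$. Calls of Algorithm 4.1 and escapes do not increase it. So their total decrease, up to the output of $x_k$, is at most

$$\Lambda:=\Gamma+\eta_k\Delta=\Gamma+2^kN\Delta/D.$$

By Lemma 4.2, the total weight of all pivots is at most $50\Lambda$.

An escape at index $i$ in phase $l$ is preceded by $l-i+1$ tests and followed by one call of Algorithm 4.1. Since $l-i+2\le2^{l-i+1}$, Lemma 4.4 shows that there are at most $\Lambda/N$ such tests and calls in total. In addition, phase $l$ has one initial call and a final sweep of $l$ tests. These number at most $(k+1)^2$ over all phases. By Lemma 4.2 the total cost is

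$$O\big(N^2\Lambda+N^3(\Lambda/N+(k+1)^2)\big),$$

which is (d).

Parts (a) and (b) are Lemma 4.3 with $\eta=\eta_k$.

For (c), let $m=\max\{\rho(x_k-y),2^{-k}\}$. If $m>1/2$, the claim follows from

$$\langle d,Qd\rangle=q(y+d)+q(y-d)-2q(y)\ge-2\Delta.$$

Otherwise there is $t=2^{-i}$ with $1\le i\le k$ and $m\le t<2m$. Since $x_k\succeq y-m\bar x$ and $y\in K$, the corresponding test point satisfies

$$z=(1-t)x_k+t\bar x\succeq(1-t)y+\big(t-(1-t)m\big)\bar x\succeq y/2.$$

Together with $-y\preceq d\preceq y$, this gives $|\lambda_l(d;z)|\le2$ for all $l$, so $|d|_z^2\le4r$. We have $d\in\ker A$, and $x_k$ passed the test (4.5). Therefore

$$\langle d,Qd\rangle\ge-256\,rDt\ge-512\,rDm.\qquad∎$$

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, let $0<\epsilon<1$. The gap $\langle x_k,s_k\rangle\le\epsilon D$ is reached in $O(N^3(1/\epsilon+\Gamma/N))$ operations. The gap $\langle x_k,s_k\rangle\le\epsilon\Delta$ is reached in*

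$$O\big(N^3(1/\epsilon+\Gamma/N+\log^2(D/\Delta))\big)$$

*operations.*

*Proof.* Take the least $k$ for which the bound in (a) is small enough. Then $2^k\Delta/D=O(1/\epsilon)$ in both cases. Also $k=O(1+\log(1/\epsilon))$ in the first case, and $k=O(1+\log(1/\epsilon)+\log(D/\Delta))$ in the second. Apply (d). ∎

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, every limit point $x^*$ of $\{x_k\}$ satisfies the first-order and the second-order condition. More strongly,*

$$\langle d,Qd\rangle\ge-512\,rD\,\rho(x^*-y)\quad\text{whenever } y+d\in\mathcal F\text{ and }y-d\in\mathcal F. \tag{4.6}$$

*Proof.* Since $\bar x-x_k\in\ker A$, Theorem 4.1(a) gives

$$\langle s_k,\bar x\rangle=\langle s_k,x_k\rangle+\langle Qx_k+c,\bar x-x_k\rangle,$$

and the right side is bounded. As $s_k\in K$ and $\bar x\in K^\circ$, the sequence $\{s_k\}$ is bounded. Choose a subsequence along which $x_k\to x^*$ and $s_k$ converges. The limit of (a) is the first-order condition. For fixed $y$ and $d$, the limit of (c) is (4.6). Taking $y=x^*$ gives (3.2). ∎

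## 5. Implementation with fast matrix multiplication

We use a result of Le Gall [15, Table 1]: a matrix product whose three dimensions are $n$, $n$, and $\lceil\sqrt n\,\rceil$, in any order, costs $O(n^{2.05})$ operations. In particular, square products of order $N$ cost $O(N^{2.55})$. The same bound then holds for matrix inversion and for computing $Z$ (Bunch and Hopcroft [2]).

**Theorem 5.1.** *Algorithm 4.2 can be implemented so that Theorem 4.1(d) and Corollary 4.1 hold with $N^{2.55}$ in place of $N^3$.*

*Proof.* By the counting in the proof of Theorem 4.1, it suffices to show that a test costs $O(N^{2.55})$ and that Algorithm 4.1 costs $O(N^{1.55}(N+W))$.

*Tests and initialization.* The matrices of $P(w)^{-1}$ and $|\cdot|_z^2$ can be formed column by column in $O(N^{5/2})$ operations. So Step 0 of Algorithm 4.1 costs $O(N^{2.55})$.

For a test we use a recursion on a symmetric matrix $C$. It returns $C^{-1}$ if $C$ is positive definite, and otherwise a nonzero $p$ with $p^TCp\le0$. Split $C$ into halves and treat $C_{11}$. If this yields a vector, pad it with zeros. Otherwise treat $C_{22}-C_{21}C_{11}^{-1}C_{12}$. If this yields $p_2$, return $(-C_{11}^{-1}C_{12}p_2,\,p_2)$. If not, assemble $C^{-1}$ by block inversion. There are at most two recursive calls and a bounded number of products, so the cost is $O(N^{2.55})$.

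*Delayed updates.* Let $\hat G$ be the $2N\times N$ matrix formed by placing $G$ above $QG$. An update (4.3) adds a term $\theta(\hat Gh)(Gh)^T$ to it, with $\theta$ a scalar. Put $n_0=\lceil\sqrt N\,\rceil$. We store $\hat G$ as an explicit matrix $\hat G_0$ plus at most $n_0$ such terms. After every $n_0$ updates we merge the terms into $\hat G_0$. A merge costs $O(N^{2.05})$, which is $O(N^{1.55})$ per update. Once $\hat G_0h$ is known, $\hat Gh$ costs $O(Nn_0)=O(N^{3/2})$.

*Products with $\hat G_0$.* These are computed in advance, on two kinds of occasion.

(i) After Step 0 and after each merge, multiply $\hat G_0$ by the top $n_0$ vectors of $\mathcal L$. If a pivot is in progress, also multiply it by the next $n_0$ vectors that this pivot has to add to $B$. This costs $O(N^{2.05})$.

(ii) At the start of a pivot in block $j$, multiply $\hat G_0$ by the $2\nu_j-1$ vectors $h_l$ and by one more vector $\delta\in E_j$, defined below. This is a $2N\times N_j$ by $N_j\times2\nu_j$ product. If $\nu_j\le\sqrt N$, then by (2.2) it splits into $O(N/\nu_j^2)$ products with dimensions $O(\nu_j^2)$, $O(\nu_j^2)$, $O(\nu_j)$, of total cost $O(N\nu_j^{2.1})$. If $\nu_j>\sqrt N$, it splits into $O(\nu_j/\sqrt N)$ products of cost $O(N^{2.05})$ each. In both cases the cost is $O(\nu_jN^{1.55})$.

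At most $n_0$ updates occur between merges, and every removal from the stack is an update. Hence every vector $h$ needed in Steps 1 and 3 is covered by (i) or (ii).

*Directions.* Let $x'$ be the input point and $g=\nabla\Phi(x',w)$. A pivot changes $g$ by a vector $\delta\in E_j$, which (4.1) gives in $O(N^{3/2})$ operations. We maintain $\hat Gg$ by adding $\hat G\delta$ at the start of each pivot and $\theta\langle Gh,g\rangle\hat Gh$ at each update.

When $\mathcal L$ is empty, $\hat x=x'-Gg$ and $Q\hat x=Qx'-QGg$. Otherwise $d=\pm Gh$ and $Qd=\pm QGh$. In both cases $Qd$ is available, so $Qx$ is maintained at cost $O(N)$ per move. Then (4.1) gives $\nabla\Phi(x,w)$ in $O(N^{3/2})$ operations.

There are $O(N+W)$ passes through Step 1, updates, and moves. The remaining Jordan-algebra work is $O(N^{3/2}(1+W))$, as in Lemma 4.2. The total is $O(N^{1.55}(N+W))$. ∎

## 6. Concluding remarks

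On a nonpolyhedral symmetric cone, local minimizers of the barrier function can converge to a point with negative curvature along its face. Testing curvature at all dyadic distances from the iterate excludes such limit points, and each failed test pays for itself through the decrease it produces. Together with low-rank pivots, this gives a total cost equal to that of $O(1/\epsilon)$ classical dense factorizations from a well-centered start, whatever the rank of the cone.

Our second-order condition is the one of Lu and Yuan. We do not prove the stronger condition with the curvature term studied in [1, 7], nor convergence of the whole sequence. The operation counts are for exact arithmetic, and we have not examined the numerical stability of the updates.

## Appendix. Proof of Theorem 3.1

Put $\sigma=z-y^2$, $S=\eta\sigma$, and $\varphi(z)=\eta z^2-\ln z-\ln(1-z)$. The two determinants in Example 3.1 are $\sigma\pm az$, so

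$$f:=\eta q+F_0=\eta\sigma-\frac{\eta a^2}{16}-\ln(\sigma^2-a^2z^2)+\varphi(z).$$

For a direction $d=(d_a,d_y,d_z)$, define

$$\xi_1=\frac{\sqrt2\,(d_z-2yd_y)}\sigma,\qquad\xi_2=\frac{2d_y}{\sqrt\sigma},\qquad\text{so that}\quad d_z=\frac{\sigma\xi_1}{\sqrt2}+y\sqrt\sigma\,\xi_2.$$

At points with $a=0$, differentiation gives

$$f'[d]=\frac{S-2}{\sqrt2}\,\xi_1+\varphi'(z)d_z, \tag{A.1}$$

$$f''[d,d]=\xi_1^2+\Big(1-\frac S2\Big)\xi_2^2+\varphi''(z)d_z^2+\Big(\frac{2z^2}{\sigma^2}-\frac\eta8\Big)d_a^2, \tag{A.2}$$

$$F_0''[d,d]=\xi_1^2+\xi_2^2+\Big(\frac1{z^2}+\frac1{(1-z)^2}\Big)d_z^2+\frac{2z^2}{\sigma^2}d_a^2. \tag{A.3}$$

*Proof of* (a). Let $z$ be the minimizer of $\varphi$ on $(0,1)$. It satisfies $2\eta z^2=(1-2z)/(1-z)$, so $z\to0$ and $2\eta z^2\to1$. For large $\eta$, set $a=0$, $\sigma=2/\eta$, and $y=\sqrt{z-\sigma}>0$. Then (A.1) vanishes. In (A.2) we have $\varphi''>0$, and the coefficient of $d_a^2$ is $(\frac18+o(1))\eta>0$. So (A.2) is nonnegative, and it vanishes only if $\xi_1=d_z=d_a=0$. Since $y>0$, this forces $d=0$. These points tend to the origin. ∎

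*Proof of* (b). We first restate the rules of [16, Algorithm 4.1] in terms of $f$, which is $\eta$ times the merit function used there. Let $g$ be the maximum of $f'[d]$, and $\lambda$ the minimum of $f''[d,d]$, over $F_0''[d,d]=1$. These are the quantities $\eta_k\|p_{k,j}\|$ and $\eta_k\lambda_{k,j}$ of [16].

The inner loop stops when $g<\epsilon_1$ and $\lambda>-\epsilon_2$. Otherwise any step with $F_0''[d,d]\le\alpha^2$ may be tried, provided that it satisfies the decrease conditions (4.14) and (4.15) of [16]. These conditions are implied by

$$\mathrm{Pred}:=-f'[d]-\tfrac12f''[d,d]\ge\max\{g^2/\eta,\ -\lambda^3/\eta^2\}. \tag{A.4}$$

We take the acceptance thresholds $0.05$ and $0.9$. A step whose actual decrease is at least $0.9\,\mathrm{Pred}$ is then accepted, and the radius $\alpha$ may be kept. We choose $\epsilon_1=0.1$, $\epsilon_2=\alpha=1/2$, $\eta_{k+1}=1.1\eta_k$, and $\eta_0$ large.

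Put $v=\sqrt{8\eta}\,y^3$, and consider the region

$$a=0,\qquad 2\le S\le2.2,\qquad 0.05\le v\le0.2. \tag{A.5}$$

All $o(1)$ terms below tend to zero uniformly on this region as $\eta\to\infty$. On it, $\sigma\asymp\eta^{-1}$ and $z=(1+o(1))y^2\asymp\eta^{-1/3}$. Consequently

$$\varphi'(z)=(2+o(1))\eta z,\qquad \varphi''(z)=O(\eta),\qquad d_z^2=O(\eta^{-4/3})|\xi|^2.$$

Thus the $d_z^2$ terms in (A.2) and (A.3) are $o(1)|\xi|^2$. The coefficient of $d_a^2$ in (A.2) is positive, because $z^2/\sigma^2\asymp\eta^{4/3}$. Equation (A.1) becomes

$$f'[d]=\frac{S-2}{\sqrt2}\,\xi_1+v\sqrt{S/2}\;\xi_2+o(1)|\xi|.$$

It follows that

$$\lambda\ge-0.1-o(1),\qquad g^2=\tfrac12(S-2)^2+\tfrac12Sv^2+o(1).$$

So in the region (A.5) the inner loop stops exactly when $g<0.1$, and the right side of (A.4) is $o(1)$.

Start with $a=0$, $S=2$, and $v=0.1$, and use the following two steps.

*Step of type I, used when $S=2.2$.* Here $g^2\ge0.02-o(1)$, so the loop does not stop. Take $d=(0,0,-\sigma/11)$. This restores $S=2$ and leaves $v$ unchanged. We have $\xi=(-\sqrt2/11,0)$, so

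$$\mathrm{Pred}=\tfrac1{55}-\tfrac1{121}+o(1)=0.00991\ldots+o(1).$$

The actual decrease is $0.2-2\ln1.1+o(1)=0.00937\ldots+o(1)$.

*Step of type II, used when $S=2$ and $g\ge0.1$.* Here $v\ge0.1-o(1)$. Take $d_a=0$, $d_y=-\sqrt\sigma/20$, and $d_z=2yd_y+d_y^2$. This leaves $\sigma$ unchanged and lowers $v$ by $o(1)$. We have $\xi=(\sqrt2/400,-0.1)$, so

$$\mathrm{Pred}=0.1v-400^{-2}+o(1).$$

The actual decrease is $\varphi(z)-\varphi(z+d_z)=0.1v+o(1)$.

For large $\eta_0$, both steps lie in the trust region, satisfy (A.4), and have actual decrease at least $0.9\,\mathrm{Pred}\ge0.008$. They are therefore accepted.

The run stays in (A.5). The value $v$ decreases only in steps of type II, after which $v\ge0.1-o(1)$. When an inner loop stops, $S=2$ and $v\le0.1+o(1)$. Multiplying $\eta$ by $1.1$ then gives $S=2.2$ and $v\le0.105+o(1)$. Each inner loop is finite because $f$ is bounded below.

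Finally, (A.5) and $\eta_k\to\infty$ force $(a,y,z)\to0$. ∎

## References

[1] S. Arahata, T. Okuno, and A. Takeda, *Complexity analysis of interior-point methods for second-order stationary points of nonlinear semidefinite optimization problems*, arXiv:2103.14320.

[2] J. R. Bunch and J. E. Hopcroft, *Triangular factorization and inversion by fast matrix multiplication*, Math. Comp., 28 (1974), pp. 231–236.

[3] P. Dvurechensky and M. Staudigl, *Hessian barrier algorithms for non-convex conic optimization*, arXiv:2111.00100.

[4] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, 1994.

[5] L. Faybusovich and Y. Lu, *Jordan-algebraic aspects of nonconvex optimization over symmetric cones*, Appl. Math. Optim., 53 (2006), pp. 67–77.

[6] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani, *The complexity of computing KKT solutions of quadratic programs*, J. ACM, 72 (2025), article 31.

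[7] E. H. Fukuda, G. Haeser, and L. M. Mito, *On the weak second-order optimality condition for nonlinear semidefinite and second-order cone programming*, arXiv:2208.03076.

[8] P. E. Gill, W. Murray, M. A. Saunders, and M. H. Wright, *Inertia-controlling methods for general quadratic programming*, SIAM Rev., 33 (1991), pp. 1–36.

[9] N. I. M. Gould and Ph. L. Toint, *A note on the convergence of barrier algorithms to second-order necessary points*, Math. Program., 85 (1999), pp. 433–438.

[10] O. Güler, *Barrier functions in interior point methods*, Math. Oper. Res., 21 (1996), pp. 860–885.

[11] G. Haeser, H. Liu, and Y. Ye, *Optimality condition and complexity analysis for linearly-constrained optimization without differentiability on the boundary*, arXiv:1702.04300.

[12] C. He and Z. Lu, *A Newton-CG based barrier method for finding a second-order stationary point of nonconvex conic optimization with complexity guarantees*, arXiv:2207.05697.

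[13] H. Jiang, T. Kathuria, Y. T. Lee, S. Padmanabhan, and Z. Song, *A faster interior point method for semidefinite programming*, arXiv:2009.10217.

[14] N. Karmarkar, *A new polynomial-time algorithm for linear programming*, Combinatorica, 4 (1984), pp. 373–395.

[15] F. Le Gall, *Faster algorithms for rectangular matrix multiplication*, in Proc. 53rd IEEE FOCS, 2012; arXiv:1204.1111.

[16] Y. Lu and Y. Yuan, *An interior-point trust-region algorithm for general symmetric cone programming*, SIAM J. Optim., 18 (2007), pp. 65–86.

[17] OpenAI, *An upper bound of 9/4 for the matrix multiplication exponent*, preprint, github.com/openai/math, 2026.

[18] P. Sankowski, *Dynamic transitive closure via dynamic matrix inverse*, in Proc. 45th IEEE FOCS, 2004, pp. 509–517.

[19] Y. Ye, *On the complexity of approximating a KKT point of quadratic programming*, Math. Program., 80 (1998), pp. 195–211.
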